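# The Straight Line Complexity of CHKS Neighborhoods for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the monotone linear complementarity problem in dimension $n$, assuming that it has a feasible interior point. Many smoothing methods for this problem keep the Chen-Harker-Kanzow-Smale function $\Phi$ in the region $\Phi\le0$, $\|\Phi\|\le\beta\mu$, where $\mu$ is the smoothing parameter. We ask how many line segments this region forces, whatever the search directions are. For $0<\beta\le1$, we show that it contains a polygonal path with $O(n^{3/2}\beta^{-1/2}\log(2n/\beta))$ segments from any point of the central path to any solution. The bound depends neither on the data nor on an accuracy, whereas interior neighborhoods can force exponentially many segments. For the Euclidean norm, the bound is optimal up to logarithmic factors. If the variables must also remain nonnegative, $2^{\Omega(n)}$ segments can be necessary. The short path is built from a solution, so the upper bound is an existence theorem and not an algorithm.

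## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $(x,y)\in\mathbb R^{2n}$ with
$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0 .$$
We work under the following condition.

**Condition 1.1.** *(i) $x^TMx\ge0$ for all $x\in\mathbb R^n$. (ii) Some $(x,y)>0$ satisfies $y=Mx+q$.*

The LCP then has a solution. Moreover, for each $\mu>0$ there is a unique $(x(\mu),y(\mu))>0$ with $y=Mx+q$ and $x_iy_i=\mu^2$ for all $i$ [11]. These points form the central path.

Let $\Phi(\mu,x,y)$ be the vector with components $\phi(\mu,x_i,y_i)$, where
$$\phi(\mu,a,b):=a+b-\sqrt{(a-b)^2+4\mu^2}$$
is the Chen-Harker-Kanzow-Smale (CHKS) function. We use the neighborhoods
$$\mathcal N(\beta):=\{(\mu,x,y):\ \mu\ge0,\ y=Mx+q,\ \|\Phi(\mu,x,y)\|\le\beta\mu\},$$
$$\mathcal N_-(\beta):=\{(\mu,x,y)\in\mathcal N(\beta):\ \Phi(\mu,x,y)\le0\},$$
which go back to Burke and Xu [4, 5]. Their points with $\mu=0$ are the solutions of the LCP.

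Hotta, Inaba and Yoshise [8] analyzed a smoothing method that maintains $\Phi\le0$. They bounded its Newton iterations by $O(\bar\gamma^6n\epsilon^{-6}\log(\bar\gamma^2n/\epsilon^2))$, where $\epsilon$ is the accuracy and $\bar\gamma$ depends on the problem and the initial point. Hotta and Yoshise [9] improved this bound in a narrower neighborhood, and Burke and Xu [6] gave bounds involving condition numbers of $M$. Recently Dai, Diao, Liu and Zhang [7] obtained a smoothing method for symmetric cone programs that matches the classical short-step bound of interior point methods. All of these bounds depend on the accuracy or on the data.

For interior point methods, such a dependence is forced by geometry. Allamigeon, Benchimol, Gaubert and Joswig [1] found linear programs on which a polygonal path traversing the wide neighborhood needs exponentially many segments. The obstruction persists for all self-concordant barriers [3] and for Markov decision processes [10]. The least possible number of segments is called the straight line complexity [2].

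It is shown in [8] that a point with $\Phi\le0$ is an analytic center of a relaxed LCP, and that the smoothing direction is an interior point direction of that problem. One might therefore expect smoothing methods to inherit the obstruction. The purpose of this paper is to decide whether they do. We prove the following for $0<\zeta\le\beta\le1$.

- Every central point is joined to every solution in $\mathcal N_-(\beta)$ by $O(n^{3/2}\beta^{-1/2}\log(2n/\zeta))$ segments, along which $(x,y)\ge-\zeta\mu e$ (Theorem 4.4).
- Some problems need $\Omega(n^{3/2}\beta^{-1/2}/\log n)$ segments, even in $\mathcal N(\beta)$ (Theorem 5.1).
- If $(x,y)\ge0$ is required in $\mathcal N_-(\beta)$, some problems need $2^{\Omega(n)}$ segments (Theorem 5.2).

Thus the sign condition $\Phi\le0$ costs at most logarithmic factors in the worst case. Exact nonnegativity has an exponential cost, which disappears when a violation as small as $2^{-n}\mu$ is tolerated. To our knowledge, the straight line complexity of these neighborhoods has not been studied before.

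Our approach is to choose the relaxation so that it acts as a Tikhonov regularization, scaled by the solution. The resulting curve needs short steps only near $O(n)$ critical scales. Dividing a path into a few curved parts and long straight parts is an idea of Vavasis and Ye [14], and singular values are used for this purpose in [2]. Our upper bound is similar in nature to Natura's bound on circuit diameters [13], whose construction also uses the endpoint.

Section 2 describes the construction, and Section 3 establishes properties of the regularized curve. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 contains concluding remarks.

Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm or its operator norm. Products, quotients, maxima and scalar functions of vectors are taken componentwise.

## 2 A polygonal path using the CHKS-function

For $\mu>0$ we use the variables $(t,X,Y):=(1,x,y)/\mu$. This projective change of variables maps segments to segments. Put
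$$H_t:=\{(X,Y):Y=MX+tq\},\qquad L:=H_0,\qquad \Psi(X,Y):=\Phi(1,X,Y).$$
The subspace $L$ has dimension $n$, and $a^Tb\ge0$ for all $(a,b)\in L$. We refer to this inequality as monotonicity.

Fix $0<\zeta\le\beta\le1$. A point $p\in H_t$ is *admissible* if $\Psi(p)\le0$, $\|\Psi(p)\|\le\beta$ and $p\ge-\zeta e$.

**Proposition 2.1.**

*(i) $\phi$ is concave, positively homogeneous, and nondecreasing in $a$ and $b$. Also $\phi(\mu,a-s,b-s)=\phi(\mu,a,b)-2s$.*

*(ii) If $a,b\ge0$, then $\phi(1,a,b)$ has the sign of $ab-1$, and $|\phi(1,a,b)|\le2|ab-1|$.*

*(iii) If $a/w+wb\le2$ for some $w>0$, then $\phi(1,a,b)\le0$.*

*(iv) For vectors $w>0$ and $h$, exactly one $(a,b)\in L$ satisfies $a/w+wb=h$. For this pair, $\|a/w-wb\|^2\le\|a/w\|^2+\|wb\|^2\le\|h\|^2$.*

**Proof:** Part (i) follows from the definition. Part (ii) follows from
$$\phi(1,a,b)=\frac{4(ab-1)}{a+b+\sqrt{(a-b)^2+4}}.$$
In (iii), either $a,b>0$, so that $ab\le1$, or $\phi\le2\min\{a,b\}\le0$. The inequalities in (iv) are monotonicity. They show that $(a,b)\mapsto a/w+wb$ is injective on $L$, hence bijective. ■

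We say that $p\in H_t$ is *covered by* a vector $w>0$ if
$$s:=(w,1/w)-p\ge0\qquad\text{and}\qquad\|s\|\le\zeta/4 .$$
A covered point is admissible by (i) and (ii). The chord between two covered points may violate $\Psi\le0$, but one bend repairs this.

**Proposition 2.2.** *Let $p^0\in H_{t'}$ and $p^1\in H_{t''}$ be covered by $w^0$ and $w^1$, where $\|\log(w^0/w^1)\|\le\sqrt\beta/4$. Then there is $p'\in H_{t''}$ such that the segments $[p^0,p']$ and $[p',p^1]$ consist of admissible points.*

**Proof:** Let $\delta:=\log(w^0/w^1)$. For $\kappa\in\mathbb R^n$, take $(a,b)\in L$ such that $\hat a:=a/w^1$ and $\hat b:=w^1b$ satisfy $\hat a+\hat b=-\kappa$. By Proposition 2.1(iv), the map
$$\kappa\mapsto\delta^2+|\delta|\,|\hat b-\hat a|$$
is a contraction with modulus at most $1/4$. Its fixed point satisfies $\kappa\ge0$ and $\|\kappa\|\le\frac43\|\delta\|^2\le\beta/12$. For this $\kappa$, put
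$$p':=p^1+(a,b)=\big(w^1(e+\hat a),\,(e+\hat b)/w^1\big)-s^1,$$
where $s^1:=(w^1,1/w^1)-p^1$. Then $p'\ge-\zeta e$, and Proposition 2.1(i) and (ii) give
$$\|\Psi(p')\|\le2\|\hat a+\hat b+\hat a\hat b\|+\zeta/2\le2\|\kappa\|+\|\kappa\|^2+\beta/2\le\beta .$$

The convex set $\mathcal T_j:=\{(X,Y):X/w^j+w^jY\le2e\}$ contains $p^j$. We have $p'\in\mathcal T_1$ because $\kappa\ge0$. We also have $p'\in\mathcal T_0$, because
$$\exp(-\delta)(e+\hat a)+\exp(\delta)(e+\hat b)=\big(2e-\kappa+(\hat b-\hat a)\tanh\delta\big)\cosh\delta\le(2e-\delta^2)\cosh\delta\le2e .$$
Hence $\Psi\le0$ on both segments by Proposition 2.1(iii). There $-\Psi$ is nonnegative and convex, so $\|\Psi\|$ is at most its largest value at an endpoint. ■

Given *scales* $\rho,\sigma\in\mathbb R^n$ with $\rho,\sigma\ge e$, define
$$\Gamma(w):=\Big(w-\frac1{\sigma^2w},\ \frac1w-\frac w{\rho^2}\Big)\qquad(w>0).$$
As $w_i$ increases, the first component $X_i$ increases through all of $\mathbb R$. The second has the form $-g_i(X_i)$ with $\rho_i^{-2}\le g_i'\le\sigma_i^2$. The map $X\mapsto MX+g(X)$ is therefore smooth and strongly monotone. It follows that exactly one $w$ satisfies $\Gamma(w)\in H_t$, and that $w$ depends smoothly on $(t,\rho,\sigma)$. We call this point $\Gamma(w)$ the *regularized center*. The scales act on it as soft upper bounds for $X$ and $Y$.

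**Construction.** Let $\mu^0>0$ and a solution $(x^*,y^*)$ be given.

**Step 0:** Put $t_0:=1/\mu^0$ and $(X^0,Y^0):=t_0(x(\mu^0),y(\mu^0))$. Put $K:=64n/\zeta$ and $\Lambda:=K^{C_0}$, where $C_0\ge1$ is an absolute constant fixed in Section 4.

**Step 1:** Keep $t=t_0$, and decrease a parameter $\lambda$ from $\Lambda$ to $0$. With $\lambda':=\min\{\lambda,1\}$, set
$$\rho=\max\{Ke,t_0x^*,\lambda X^0\},\qquad\sigma=\max\{Ke,t_0y^*,\lambda Y^0\},$$
$$(P,Q)=(1-\lambda')t_0(x^*,y^*)+\lambda'(X^0,Y^0).$$

**Step 2:** Increase $t=\lambda$ from $t_0$ to $\infty$, and set
$$\rho=\max\{Ke,\lambda x^*\},\qquad\sigma=\max\{Ke,\lambda y^*\},\qquad(P,Q)=\lambda(x^*,y^*).$$

In each step, $p(\lambda)=\Gamma(w(\lambda))$ denotes the regularized center. The last center of Step 1 is the first center of Step 2. Our path will follow this curve, and the points $(P,Q)\in H_t$ will serve for comparison.

Since $X^0Y^0=e$, monotonicity gives
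$$t_0\big((x^*)^TY^0+(y^*)^TX^0\big)\le n.\tag{1}$$
Consequently, in both steps,
$$0\le P\le2\rho,\qquad0\le Q\le2\sigma,\qquad P^TQ\le n.\tag{2}$$

## 3 Some properties of the regularized centers

Write $\alpha:=w/\rho$ and $\alpha':=1/(\sigma w)$, so that
$$p(\lambda)=(X,Y)=(w,1/w)-s,\qquad s:=(\alpha'/\sigma,\ \alpha/\rho).$$

**Proposition 3.1.** *(i) In both steps,*
$$\|\alpha\|^2+\|\alpha'\|^2\le16n,\qquad e^T(P/w+Qw)\le8n.$$
*In particular, $\|s\|\le\zeta/16$, and $p(\lambda)$ is covered by $w(\lambda)$.*

*(ii) In Step 1, $\|\log(w(\Lambda)/X^0)\|\le\sqrt n/\Lambda$.*

**Proof:** We have $XY=e+(\rho\sigma)^{-2}-\alpha^2-\alpha'^2$. Expanding $(X-P)^T(Y-Q)\ge0$ gives
$$\|\alpha\|^2+\|\alpha'\|^2+e^T\Big(\frac Pw+Qw\Big)\le n+P^TQ+e^T\Big(\frac1{(\rho\sigma)^2}+\frac{\alpha P}\rho+\frac{\alpha'Q}\sigma\Big).\tag{3}$$
By (2), the right side is at most
$$3n+2e^T(\alpha+\alpha')\le7n+\tfrac12(\|\alpha\|^2+\|\alpha'\|^2).$$
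This proves the two bounds in (i), and $\|s\|\le4\sqrt n/K\le\zeta/16$.

At $\lambda=\Lambda$ we have $P=X^0\le\rho/\Lambda$, $Q=1/X^0\le\sigma/\Lambda$ and $\rho\sigma\ge\Lambda^2e$. Since $z/\Lambda-z^2\le1/(4\Lambda^2)$ for all real $z$, (3) yields
$$e^T(X^0/w+w/X^0-2e)\le n/\Lambda^2 .$$
Part (ii) follows from $2\cosh z-2\ge z^2$. ■

**Proposition 3.2.** *The function $w(\lambda)$ is continuous and piecewise smooth, and $\|d\log w/d\log\lambda\|\le26\sqrt n$.*

**Proof:** The scales are continuous and piecewise smooth, and hence so is $w$. Let a dot denote differentiation with respect to $\log\lambda$. Put $d:=\dot w/w$ and $\theta:=\dot t/t\in\{0,1\}$. Then $(\dot X-\theta X,\dot Y-\theta Y)\in L$, and
$$(\dot X-\theta X)/w=(e+\alpha'^2)(d+f),\qquad w(\dot Y-\theta Y)=(e+\alpha^2)(g-d),$$
where
$$f:=\frac{2\alpha'^2\dot\sigma/\sigma-\theta(e-\alpha'^2)}{e+\alpha'^2},\qquad g:=\frac{2\alpha^2\dot\rho/\rho-\theta(e-\alpha^2)}{e+\alpha^2}.$$
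The entries of $\dot\rho/\rho$ and $\dot\sigma/\sigma$ lie in $[0,1]$, so $|f|,|g|\le3e$.

Let $W:=(e+\alpha^2)(e+\alpha'^2)$ and $\|z\|_W^2:=W^Tz^2$. Monotonicity says that $W^T((d+f)(d-g))\le0$, that is,
$$\|d+(f-g)/2\|_W\le\|(f+g)/2\|_W.$$
Thus $\|d\|\le\|d\|_W\le6\|e\|_W$. Finally, $\|e\|_W^2\le18n$ by Proposition 3.1 and $\alpha\alpha'\le e$. ■

Subdividing evenly in $\log\lambda$ and applying Proposition 2.2, we obtain the following.

**Corollary 3.3.** *In either step, two centers $p(\lambda_0)$ and $p(\lambda_1)$ with $0<\lambda_0<\lambda_1$ can be joined by $O(1+\sqrt{n/\beta}\,\log(\lambda_1/\lambda_0))$ admissible segments along which $t$ is monotone.*

## 4 Complexity analysis of the path

Corollary 3.3 is too expensive on long parameter intervals. We prove three lemmas, which show that all but $O(n\log\Lambda)$ units of $\log\lambda$ can be crossed by $O(n)$ segments. In these lemmas $\lambda$ ranges over $(0,1/2]$ in Step 1 and over $[t_0,\infty)$ in Step 2.

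Exchanging $X_i$ and $Y_i$ preserves $\Psi$ and monotonicity. It exchanges $\rho_i$ and $\sigma_i$ and inverts $w_i$. By (1),
$$\max\{t_0x_i^*,X_i^0\}\cdot\max\{t_0y_i^*,Y_i^0\}\le n<K^2.\tag{4}$$
After suitable exchanges, we may thus assume that the second factor is at most $K$ in Step 1. Likewise, we may assume that $y^*=0$ in Step 2. In both cases
$$\sigma=Ke,\qquad\rho=\max\{k,\lambda c\},$$
where $(k,c)=(\max\{Ke,t_0x^*\},X^0)$ in Step 1 and $(k,c)=(Ke,x^*)$ in Step 2.

If $\rho_i=K$, then $\alpha_i=1/(K^2\alpha_i')$. If $\rho_i>K$, then $P_i\ge\rho_i/2$. Proposition 3.1 therefore gives
$$K^{-3}\le\alpha_i\le K\qquad\text{for all }i.\tag{5}$$

We call $(X/\rho,\rho Y)$ the *scaled coordinates* of $(X,Y)$ at $\lambda$, and denote their norm by $\|(X,Y)\|_\lambda$. The scaled coordinates of $\Gamma(\rho\alpha)$ are
$$\Big(\alpha-\frac1{(K\rho)^2\alpha},\ \frac1\alpha-\alpha\Big).\tag{6}$$
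The symbol $O^*(z)$ denotes a quantity of norm at most $K^Cz$, where $C$ is an absolute constant independent of $C_0$. It absorbs numerical constants and powers of $n$ and $1/\beta$. We choose $C_0$ large compared with the finitely many exponents $C$ that occur.

A point of $H_{t(\lambda)}$ is *close to* $p(\lambda)$ if it is covered by some $\bar w$ with $\|\log(\bar w/w(\lambda))\|\le\sqrt\beta/4$. Such points form a compact set. By Proposition 2.2, each of them is joined to $p(\lambda)$ by two admissible segments.

**Lemma 4.1.** *Let $\bar p\in H_{t(\lambda)}$, and suppose that $\|\bar p-\Gamma(\rho\bar\alpha)\|_\lambda=O^*(1/\Lambda)$ for some $\bar\alpha\in[K^{-3},K]^n$. Then $\bar p$ is close to $p(\lambda)$.*

**Proof:** Put $\Delta:=\alpha(\lambda)-\bar\alpha$. By (5), (6) and the mean value theorem, the element $p(\lambda)-\bar p$ of $L$ has scaled coordinates
$$(\omega\Delta,-\omega'\Delta)+O^*(1/\Lambda),\qquad\text{where }\omega,\omega'\ge e\text{ and }\omega,\omega'=O^*(1).$$
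Monotonicity gives $\|\Delta\|^2=O^*(\|\Delta\|/\Lambda+1/\Lambda^2)$. Hence $\Delta=O^*(1/\Lambda)$ and $\|\bar p-p(\lambda)\|_\lambda=O^*(1/\Lambda)$.

Write $\bar p=(\bar X,\bar Y)$, and define $\bar w>0$ by $\bar w-1/(K^2\bar w)=\bar X$. The left side has derivative at least $1$ in each component, so $(\bar w-w)/\rho=O^*(1/\Lambda)$. By (5), $\bar w/w=e+O^*(1/\Lambda)$. Moreover,
$$\bar w-\bar X=1/(K^2\bar w),\qquad\rho\,(1/\bar w-\bar Y)=\alpha+O^*(1/\Lambda).$$
For large $C_0$, these relations and (5) give $0\le(\bar w,1/\bar w)-\bar p\le2s$ and $\|\log(\bar w/w)\|\le\sqrt\beta/4$. The claim follows from $\|s\|\le\zeta/16$. ■

We now identify the critical scales. Define
$$B(\lambda):=\{i:\lambda c_i>k_i\},\qquad L_B:=\{(a,b)\in L:\ a_i/k_i+k_ib_i=0\text{ for }i\notin B\}.$$
Let $\nu(\lambda)$ be the largest dimension of a subspace of $L_{B(\lambda)}$ on which the quadratic form
$$\Omega_\lambda(a,b):=\|\rho(\lambda)b\|^2-\|a/\rho(\lambda)\|^2$$
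is positive definite.

**Lemma 4.2.** *In each step, at most $2n$ points divide the range of $\lambda$ into intervals in whose interiors $B$ and $\nu$ are constant.*

**Proof:** As $\lambda$ increases, the set $B(\lambda)$, the subspace $L_{B(\lambda)}$ and the form $\Omega_\lambda$ can only increase. So $|B|$ and $\nu$ are nondecreasing, with values in $\{0,\dots,n\}$. ■

**Lemma 4.3.** *Suppose that $B$ and $\nu$ are constant on $(\lambda_0,\lambda_1)$, where $0<\Lambda^2\lambda_0\le\lambda_1\le\infty$. Then there is one $(a,b)\in L$ such that*
$$\bar p(\lambda):=(P(\lambda),Q(\lambda))+(a,b)$$
*is close to $p(\lambda)$ for every finite $\lambda\in[\Lambda\lambda_0,\lambda_1/\Lambda]$.*

**Proof:** For each $\lambda$, the suitable pairs $(a,b)$ form a compact set. By the finite intersection property, it suffices to treat $\lambda_1<\infty$. Let $S$ be the complement of $B$, and put
$$\bar\lambda:=\sqrt{\lambda_0\lambda_1},\qquad\epsilon:=\lambda_0/\bar\lambda=\bar\lambda/\lambda_1 .$$

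*(a) The comparison points.* We have $\lambda_0c_i\ge k_i$ for $i\in B$ and $\lambda_1c_i\le k_i$ for $i\in S$. For $\lambda\in(\lambda_0,\lambda_1)$, we claim that
$$|P_i/\rho_i-1|\le\lambda_0/\lambda,\qquad0\le\rho_iQ_i\le n\lambda/\lambda_1\qquad(i\in B),\tag{7}$$
$$|P_i(\lambda)-P_i(0)|/\rho_i\le2\lambda/\lambda_1,\qquad\rho_i|Q_i(\lambda)-Q_i(0)|\le K^2\lambda/\lambda_1\qquad(i\in S).\tag{8}$$
In Step 2 this is immediate from $P=\lambda c$ and $Q=0$. In Step 1 we have $\lambda_1<1$ and $P_i=\lambda c_i+(1-\lambda)t_0x_i^*$ with $t_0x_i^*\le k_i$, which gives the estimates for $P$. By (4), $c_iQ_i\le n$ and $k_i\max\{t_0y_i^*,Y_i^0\}\le K^2$, which gives those for $Q$.

*(b) The indices in $B$ and $S$ are almost decoupled.* For $(a,b)\in L$, let $(\hat a,\hat b)$ be its scaled coordinates at $\bar\lambda$. On $L_B$ we have $\hat a_S=-\hat b_S$, and therefore
$$\Omega_\lambda=(\lambda/\bar\lambda)^2\|\hat b_B\|^2-(\bar\lambda/\lambda)^2\|\hat a_B\|^2 .$$
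By Proposition 2.1(iv), the sum of the forms $\|\hat a_B\|^2$ and $\|\hat b_B\|^2$ is positive definite on $L_B$. Choose a basis of $L_B$ that diagonalizes both.

The number $\nu(\lambda)$ counts the basis vectors on which $\Omega_\lambda>0$. As $\nu$ is constant and $\Omega_\lambda$ is nondecreasing, each basis vector has either $\Omega_\lambda>0$ throughout $(\lambda_0,\lambda_1)$ or $\Omega_\lambda\le0$ throughout. Hence $L_B=L'\oplus L''$, orthogonally for both forms, with
$$\|\hat a_B\|\le\epsilon^2\|\hat b_B\|\ \text{ on }L',\qquad\|\hat b_B\|\le\epsilon^2\|\hat a_B\|\ \text{ on }L''.$$
The form $\hat a_B^T\hat b_B$ is nonnegative on $L_B$, because it is at least $-\hat a_S^T\hat b_S=\|\hat a_S\|^2$. Its value at a sum of two vectors is thus at most twice the sum of its values. We conclude that
$$\hat a_B^T\hat b_B\le2\epsilon^2(\|\hat a_B\|^2+\|\hat b_B\|^2)\le2\epsilon^2\|\hat a_B+\hat b_B\|^2\quad\text{on }L_B.\tag{9}$$

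By Proposition 2.1(iv), there is a matrix $G$ with $\|G\|\le1$ such that $\hat a-\hat b=Gh$ on $L$, where $h:=\hat a+\hat b$. The subspace $L_B$ is given by $h_S=0$. So (9) says that the square block $G_{BB}$ has all singular values at least $\sqrt{1-8\epsilon^2}$. Since
$$G_{BB}G_{BB}^T+G_{BS}G_{BS}^T\preceq I,$$
we get $\|G_{BS}\|\le3\epsilon$. Every element of $L$ therefore satisfies
$$-4\hat a_B^T\hat b_B=\|(Gh)_B\|^2-\|h_B\|^2\le6\epsilon\|h_B\|\,\|h\|+9\epsilon^2\|h\|^2.\tag{10}$$

*(c) Choice of $(a,b)$.* Take $(a,b):=p(\bar\lambda)-(P(\bar\lambda),Q(\bar\lambda))$, and let $\alpha=\alpha(\bar\lambda)$. Proposition 3.1, (2), (5) and (6) give $h=O^*(1)$. For $i\in B$ we have $\rho_i(\bar\lambda)\ge1/\epsilon$. Hence, by (6) and (7),
$$\hat a_i=(\alpha_i-1)+O^*(\epsilon),\qquad\hat b_i=-(1+1/\alpha_i)(\alpha_i-1)+O^*(\epsilon).$$
Put $D:=\|\alpha_B-e\|$. Then $h_B=O^*(D+\epsilon)$, and
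$$-\hat a_B^T\hat b_B\ge D^2-O^*(\epsilon D+\epsilon^2).$$
Now (10) gives $D^2=O^*(\epsilon D+\epsilon^2)$. Thus $D$, $\hat a_B$ and $\hat b_B$ are all $O^*(\epsilon)$.

*(d) Conclusion.* Let $\lambda\in[\Lambda\lambda_0,\lambda_1/\Lambda]$. By (c),
$$a_B/\rho_B(\lambda)=O^*(\lambda_0/\lambda),\qquad\rho_B(\lambda)b_B=O^*(\lambda/\lambda_1).$$
Together with (7), this shows that the scaled coordinates of $\bar p(\lambda)$ are $(1,0)+O^*(1/\Lambda)$ for $i\in B$. For these indices $\rho_i(\lambda)\ge\Lambda$, so they agree up to $O^*(1/\Lambda)$ with (6) at $\bar\alpha_i:=1$.

For $i\in S$ the scale is constant. By (8), the scaled coordinates of $\bar p(\lambda)$ and $p(\bar\lambda)$ differ by $O^*(1/\Lambda)$, so we take $\bar\alpha_i:=\alpha_i(\bar\lambda)$. Lemma 4.1 now applies. ■

We can now prove the main theorem.

**Theorem 4.4.** *Suppose that Condition 1.1 holds. Let $0<\zeta\le\beta\le1$ and $\mu^0>0$, and let $(x^*,y^*)$ be any solution of the LCP. Then $\mathcal N_-(\beta)$ contains a polygonal path from $(\mu^0,x(\mu^0),y(\mu^0))$ to $(0,x^*,y^*)$ with*
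$$O\Big(\frac{n^{3/2}}{\sqrt\beta}\,\log\frac{2n}\zeta\Big)$$
*segments. Along this path, $\mu$ is nonincreasing and $(x,y)\ge-\zeta\mu e$. The implied constant is absolute.*

**Proof:** The initial point $(X^0,Y^0)$ is covered by $X^0$. Propositions 3.1(ii) and 2.2 join it to the first center of Step 1. Corollary 3.3 then leads from $\lambda=\Lambda$ to $\lambda=1/2$ with $O(\sqrt{n/\beta}\log\Lambda)$ segments.

By Lemma 4.2, at most $4n+2$ intervals $(\lambda_0,\lambda_1)$ remain in the two steps. On the interval of Step 1 with $\lambda_0=0$, the set $B$ is empty, so the center does not move. If $\lambda_1<\Lambda^2\lambda_0$, we use Corollary 3.3.

On any other interval, we use Corollary 3.3 only outside $[\Lambda\lambda_0,\lambda_1/\Lambda]$. Inside, we use the points $(t(\lambda),\bar p(\lambda))$ of Lemma 4.3. They are admissible and depend affinely on $\lambda$, so they form a single segment or ray. Each of its endpoints is joined to the corresponding center by two segments.

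The last interval of Step 2 gives a ray. In the original variables, this ray is a segment $(\mu,x^*+\mu a,y^*+\mu b)$ that ends at $(0,x^*,y^*)$.

Each interval has cost $O(\sqrt{n/\beta}\log\Lambda)$ segments, and $\log\Lambda=O(\log(2n/\zeta))$. ■

## 5 Lower bounds

The first example has two parts. A chain of switches reverses a signal of size about $\sqrt n$ about $n$ times. A short chain of folds then turns each reversal into about $\sqrt n/\log n$ oscillations of one coordinate. Repeated folding is also the mechanism of Murty's example for pivoting methods [12].

**Theorem 5.1.** *For every sufficiently large $n$, there is an LCP satisfying Condition 1.1 with the following property. For every $\beta\in(0,1]$, each polygonal path in $\mathcal N(\beta)$ from a point with $\mu=1$ to a point with $\mu=0$ has $\Omega\big(n^{3/2}/(\sqrt\beta\log n)\big)$ segments.*

**Proof:** Let $G$ be strictly lower triangular with $\|G\|\le1$, let $d\in\mathbb R^n$, and put
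$$M:=(I+G)^{-1}(I-G),\qquad q:=-(I+G)^{-1}d.$$
In the variables $U:=X+Y$ and $Z:=X-Y$, the equation of $H_t$ is $Z=GU+td$. On $L$ we have $4X^TY=\|U\|^2-\|GU\|^2\ge0$, so $M$ is monotone. Since $M$ is unit lower triangular, choosing $x_1,x_2,\dots$ successively large gives an interior point. On $\mathcal N(\beta)$, for $\mu>0$,
$$U=\sqrt{Z^2+4e}+\psi,\qquad\|\psi\|\le\beta\le1.\tag{11}$$

*The instance.* Let $m:=\lfloor n/4\rfloor$, $A:=\sqrt m/2$ and $T:=16m$. Let $R$ be the largest integer with $R\,2^{R+3}\le A$, so that $2^R=\Omega(\sqrt n/\log n)$. Define
$$\gamma_r:=1-2^{-r},\qquad A_1:=A,\qquad A_{r+1}:=\gamma_rA_r/2 .$$
Since $\prod_r\gamma_r>1/4$, we have $A2^{-r-1}\le A_r\le A2^{1-r}$. In particular, $A_R\ge4R$. We specify $Z=GU+td$ row by row, for three kinds of coordinates listed in this order.

- *Sources* have $Z_i=0$. They include disjoint groups $E_r$ of size $\lceil m2^{-r}\rceil$ for $0\le r<R$. Let $\Sigma_r$ be the average of $U_i$ over $E_r$.
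- *Switches*, labeled $j=1,\dots,m$, have $Z_j=tc_j-a_{j-1}$. Here $c_j:=T^{2(j-m)-1}$, $a_0:=\sqrt m\,\Sigma_0$ and $a_j:=U_j-tc_j$.
- *Folds*, written with primes and labeled $r=1,\dots,R$, have $Z'_1=a_m$ and $Z'_{r+1}=\gamma_rU'_r-A_{r+1}\Sigma_r/2$.

This uses at most $3m+2R\le n$ coordinates, and the remaining ones are sources. The rows of $G$ have disjoint supports. Each has norm at most $1$, because
$$\gamma_r^2+\frac{A_{r+1}^2}{4|E_r|}\le\gamma_r+2^{-r}=1 .$$
Hence $\|G\|\le1$. By (11), $|\Sigma_r-2|\le|E_r|^{-1/2}$.

*The switches.* We have $|a_0-2\sqrt m|\le1$ and
$$a_j=\sqrt{(tc_j-a_{j-1})^2+4}-tc_j+\psi_j .$$
Thus $|a_j|\le|a_{j-1}|+3$, and so $|a_j|\le6m$ for all $j$.

Consider the level $t=T^{2(m-k)}$, where $0\le k\le m$. For $j\le k$ we have $tc_j\le1/T$, which gives
$$a_j\ge a_{j-1}-|\psi_j|-1/m .$$
For $j>k$ we have $tc_j-a_{j-1}\ge10m$, which gives
$$|a_j+a_{j-1}|\le|\psi_j|+1/m .$$
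As $\sum_j|\psi_j|\le\sqrt m$, it follows that $(-1)^{m-k}a_m\ge\sqrt m-2\ge A$. The path reaches these levels for the first time in the order $k=m,\dots,0$. Therefore $a_m$ crosses $[-A,A]$ at least $m$ times before $\mu$ becomes zero.

*The folds.* The function $F_r(z):=\gamma_r|z|-A_{r+1}$ is $1$-Lipschitz. It maps each half of $[-A_r,A_r]$ affinely onto $[-A_{r+1},A_{r+1}]$. So $F:=F_{R-1}\circ\dots\circ F_1$ takes the values $\pm A_R$ alternately at $2^{R-1}+1$ points of $[-A,A]$.

By (11), $U'_r$ differs from $|Z'_r|$ by at most $3$. Also $A_{r+1}|\Sigma_r-2|/2\le1$. Hence $|Z'_{r+1}-F_r(Z'_r)|\le4$, and
$$|Z'_R-F(a_m)|\le4(R-1)\le A_R-1 .$$
Thus $Z'_R$ crosses $[-1,1]$ at least $m2^{R-1}$ times. Its truncation to $[-1,1]$ has total variation at least $m2^R$.

*Counting segments.* On a segment, $Z'_R$ and $U'_R$ are affine. Suppose that $Z'_R$ sweeps a subinterval of $[-1,1]$ of length $\ell$. There $\sqrt{z^2+4}$ has second derivative greater than $1/3$. Applying (11) at the two ends and the midpoint gives $\ell^2/12\le4\beta$, so $\ell<7\sqrt\beta$. At least $m2^R/(7\sqrt\beta)$ segments are therefore needed. ■

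The next theorem shows that the tolerance $\zeta$ in Theorem 4.4 cannot be zero. The linear program is a rescaled form of the one in [1], and the recursion used to evaluate it also appears in [10]. What we add is that it obstructs the nonnegative part of the CHKS neighborhood, where the products $x_iy_i$ have no positive lower bound.

**Theorem 5.2.** *For every $r\ge1$, there is an LCP of dimension $n=5r+3$ satisfying Condition 1.1 with the following property. Each polygonal path in $\mathcal N_-(1)\cap\{(x,y)\ge0\}$ from a point with $\mu=1$ to a point with $\mu=0$ has at least $2^r$ segments.*

**Proof:** Let $T:=(n2^{r+2})^2$. Consider minimizing $u_0$ over $\xi=(u,v)\ge0$, subject to $v_0\le T^{2^r-1}$ and
$$u_{j+1}\le u_j,\qquad u_{j+1}\le v_j,\qquad v_{j+1}\le T^{-2^{r-1-j}}(u_j+v_j)\qquad(0\le j<r).$$
Write this as $\min\{c^T\xi:A\xi\le b,\ \xi\ge0\}$, where $b\ge0$. Its optimality conditions form an LCP with a skew-symmetric matrix, in which
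$$x=(\xi,\pi),\qquad y=(c+A^T\pi,\ b-A\xi),\qquad x^Ty=u_0+b^T\pi .$$
The primal problem is strictly feasible. The only $\xi\ge0$ with $A\xi\le0$ and $c^T\xi\le0$ is zero, so the dual is strictly feasible by Ville's theorem of the alternative. Thus Condition 1.1 holds.

Fix a point of $\mathcal N_-(1)$ with $(x,y)\ge0$ and $\mu^2=T^{2k-1}$, where $k\in\{0,\dots,2^r\}$. Since $\Phi\le0$, we have $x^Ty\le n\mu^2$. Define $U_0:=2k-1$, $V_0:=2^r-1$ and
$$U_{j+1}:=\min\{U_j,V_j\},\qquad V_{j+1}:=\max\{U_j,V_j\}-2^{r-1-j}.$$
Then $U_r+V_r=2k-1$. The differences $d_j:=U_j-V_j$ satisfy $d_0=2k-2^r$ and $d_{j+1}=2^{r-1-j}-|d_j|$. Hence $d_r=(-1)^{k+1}$ and $T^{U_r}=\mu T^{d_r/2}$.

Let $i$ be the index of $u_r$ in $x$. From $u_0\le n\mu^2$, induction gives $u_j\le n2^jT^{U_j}$ and $v_j\le n2^jT^{V_j}$. So $x_i\le\mu/4$ when $k$ is even.

The vector $\bar\xi$ with entries $\bar u_j=T^{U_j}$ and $\bar v_j=T^{V_j}$ is primal feasible. Therefore
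$$y_iT^{U_r}\le\bar\xi^T(c+A^T\pi)\le\mu^2+b^T\pi\le(n+1)\mu^2 .$$
So $y_i\le\mu/4$ when $k$ is odd.

On the other hand, $\phi(\mu,x_i,y_i)\ge-\mu$ forces $\max\{x_i,y_i\}\ge\mu/2$. Thus the sign of $x_i-y_i$ alternates over $2^r+1$ levels of $\mu$, and it changes at most once on each segment. By homogeneity, multiplying $q$ by $T^{-2^r}$ moves all these levels into $(0,1)$. ■

## 6 Concluding remarks

Under Condition 1.1 and for fixed $\beta\in(0,1]$, the worst-case number of segments from a central point to a solution lies between the orders $n^{3/2}/\log n$ and $n^{3/2}\log n$. This holds for both $\mathcal N(\beta)$ and $\mathcal N_-(\beta)$. The interior point assumption is needed only for Step 1. For any solvable monotone LCP, Step 2 alone gives a path with the same bound from a regularized center at any level $\mu^0$.

The lower bounds apply directly to methods that use the Newton steps of [8] and keep their iterates in $\mathcal N_-(\beta)$. Such a step preserves $\Phi\le0$ along its whole length [8, Proposition 3.5]. The function $\|\Phi\|-\beta\mu$ is then convex along the step, so the entire segment lies in the neighborhood.

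The upper bound does not give a strongly polynomial algorithm, because the scales $\rho$ and $\sigma$ involve the solution. It shows that counting segments, as in [1, 3], cannot rule out such an algorithm among smoothing methods that start on the central path and work in these neighborhoods. A superpolynomial lower bound for those methods must use how their directions are computed.

Theorem 4.4 holds a fortiori for neighborhoods defined by the maximum norm, but the proof of Theorem 5.1 uses the Euclidean norm. The exact order for the maximum norm, and the logarithmic gap in the Euclidean case, are left open.
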